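# On the Dependence of the Pull-in Range of the Costas Loop on the Modulation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Costas loop recovers the carrier of a phase-modulated signal, and the low-pass filters in its two arms limit its pull-in range. A known engineering rule multiplies their phase lag by the modulation order $M$, which suggests a range decreasing like $1/M$. This paper tests the rule on the fourth-order model with identical first-order arm filters, a PI loop filter and constant data, without noise, double-frequency terms or further delays. For the standard phase detectors, the pull-in range is found up to an error of the order of the lock-in range, provided that the latter is small compared with the arm bandwidth. In this limit the known BPSK formula is exact, whereas the known QPSK formula is too small by a factor greater than 1.8. For the loop with limiters and any fixed stable tuning, the pull-in frequency tends as $M\to\infty$ to $\omega_3\sqrt{(1-\omega_C/\omega_3)/2}$, where $\omega_3$ and $\omega_C$ are the corner frequencies of the arm filters and the loop filter.

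## 1. Introduction

The Costas loop [1] is a phase-locked loop (PLL) whose error signal is formed from two low-pass filtered quadrature signals. If these filters are ideal and the loop filter is proportional-integral (PI), lock is acquired from any frequency offset (see, e.g., [3]). Real arm filters make the pull-in range finite.

Best, Kuznetsov, Leonov, Yuldashev and Yuldashev [2] estimated the pull-in frequency $\Delta\omega_P$ by moving the arm filters behind the nonlinear block and setting the total phase lag equal to $\pi/2$. For a phase detector with $M$-fold symmetry this gives

$$M\arctan(\Delta\omega_P/\omega_3)=\arctan(M\Delta\omega_P/\omega_C).\tag{1}$$

They solved (1) for binary and quadrature phase shift keying (BPSK, $M=2$, and QPSK, $M=4$). Equation (1) forces $\Delta\omega_P<\omega_3\tan\frac{\pi}{2M}$. We ask whether the pull-in range really shrinks to zero as the modulation order grows.

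The explanation of pull-in by the dc component of the beat note goes back to Richman [4]. Its reversal by additional phase lag is classical [5]. Models of the Costas loop that retain the arm filters are derived and simulated in [6, 7], and QPSK acquisition is simulated in [8]. False lock is studied in [9, 10]. The discontinuous QPSK equations are written down but not analyzed in [2], and the analysis in [3] uses ideal filters. We know of no rigorous test of (1), even for $M=2$.

Below, the limit of the pull-in range for a small lock-in range is determined under Assumptions 1–4. It depends strongly on how the detector output scales with the signal amplitude. For a fixed scaling it stays away from zero, whatever the value of $M$. The proof combines a Lyapunov function of the Lur'e–Postnikov type (see [12]) with a near-identity change of variables from averaging theory [13]. Section 2 treats a general phase detector, and Sections 3–5 treat the BPSK, QPSK and $M$-PSK loops.

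### 1.1. Mathematical models of the Costas loops

**Assumption 1.** Noise and the terms at twice the carrier frequency are omitted.

**Assumption 2.** The data signals are constant during acquisition.

**Assumption 3.** Both arm filters have the transfer function $1/(1+s/\omega_3)$. The loop filter is $(1+s\tau_2)/(s\tau_1)$ with $\omega_C=1/\tau_2<\omega_3$. The voltage-controlled oscillator has gain $K_0$, and the loop contains no other lag.

We measure time in units of $1/\omega_3$ and combine the two arm outputs into one complex signal $z$. The detector output is written as $u_d=A|z|^pf(\arg z)$ with $\sup|f|=1$. Let $\theta_e$ be the phase error, $\Delta\omega_0$ the frequency offset, and $x$ the state of the integrator. Put

$$y=\frac{\Delta\omega_0-K_0x/\tau_1}{\omega_3},\qquad c=\frac{\omega_C}{\omega_3},\qquad \gamma=1-c,\qquad \varepsilon=\frac{AK_0\tau_2}{\tau_1\omega_3}.$$

The loop is then described by

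$$\dot z=e^{j\theta_e}-z,\qquad \dot\theta_e=y-u,\qquad \dot y=-cu,\qquad u=\varepsilon|z|^pf(\arg z).\tag{2}$$

The quantity $\varepsilon\omega_3$ is the estimate of the lock-in frequency obtained in [2], and we denote it by $\Delta\omega_L$. At a locked state the characteristic polynomial is $(s+1)(s^3+s^2+Ks+Kc)$ with $K=\varepsilon f'>0$. Thus $c<1$ is the condition of linear stability.

**BPSK Costas loop.** With arm outputs $I,Q$ and $z=I+jQ$, one has $u_d=IQ$. Hence $p=2$ and $f(\psi)=\sin2\psi$.

**QPSK Costas loop.** The arm inputs are $\cos\theta_e\pm\sin\theta_e$, and $u_d=I\operatorname{sign}Q-Q\operatorname{sign}I$. With $2z=(I+Q)+j(I-Q)$, this is the case $M=4$ of the next detector.

**$M$-PSK Costas loop with limiters** (the polarity-type loop, cf. [11]). Here $p=1$, and $f$ has period $2\pi/M$ with

$$f(\psi)=\frac{\sin\psi}{\sin(\pi/M)},\qquad |\psi|<\frac\pi M.\tag{3}$$

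These detectors, the $M$-th power detector ($p=M$) and the arctangent detector ($p=0$) all belong to the following class.

**Assumption 4.** The exponent $p$ is nonnegative. The function $f$ has period $2\pi/M$ for an integer $M\ge2$, has zero mean, and is continuous apart from finitely many jumps per period. The set $Z$ of those $\psi$ for which $0$ lies in the closed segment between $f(\psi-0)$ and $f(\psi+0)$ is finite modulo $2\pi$.

At a jump of $f$, any value between the one-sided limits is allowed in (2). At $z=0$ we put $u=0$ if $p>0$ and allow $|u|\le\varepsilon$ if $p=0$. This gives an upper semicontinuous differential inclusion with nonempty compact convex values. Such an inclusion has solutions, and a locally uniform limit of solutions is a solution [14, §7].

The disc $|z|\le1$ is forward invariant, and $|u|\le\varepsilon$ in it. From now on, "solution" means any solution with $|z(0)|\le1$. Uniqueness is not needed.

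Let $f_n$ be the Fourier coefficients of $f$. They vanish unless $n$ is a nonzero multiple of $M$. Let $F$ be the zero-mean primitive of $f$, and let $\|F\|_2$ be its root mean square. Then

$$\|F\|_2^2=\sum_{n\ne0}\frac{|f_n|^2}{n^2},\qquad \|F\|_\infty\le\frac\pi M .$$

### 1.2. Definition of the pull-in range

A solution *acquires lock* if it tends to an equilibrium $y=0$, $z=e^{j\theta_e}$, $\theta_e\in Z$. As usual in the global stability theory of PLLs, unstable equilibria are not excluded.

In a PI loop, changing $x(0)$ is equivalent to changing $\Delta\omega_0$. A finite nonzero pull-in frequency therefore has to refer to a given $x(0)$. We take $x(0)=0$, so that $y(0)=\Delta\omega_0/\omega_3$.

**Definition of pull-in frequency.** $\Delta\omega_P$ is the supremum of those $\Omega\ge0$ for which every solution with $\omega_3|y(0)|<\Omega$ acquires lock.

## 2. Costas loop with a general phase detector

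In this section Assumptions 1–4 hold, $0<c\le c_0<1$, and $\varepsilon>0$ is sufficiently small. The constants $C$, the constants in $O(\cdot)$, and the required bound on $\varepsilon$ depend only on $p$, $c_0$ and, once they are introduced, the numbers $\delta$ and $\Lambda$. They do not otherwise depend on $M$, $f$ or the solution. Differential relations hold almost everywhere.

### 2.1. Transient process in the low-pass filters

Put $\rho=\sqrt{1+y^2}$, $y_0=y(0)$ and $\rho_0=\rho(0)$. We describe the deviation of the arm filters from their steady response by $\xi=\xi_1+j\xi_2$, where

$$ze^{-j\theta_e}=\frac{1+\kappa\xi}{1+jy},\qquad \kappa(y)=j\,\frac{\gamma+jy}{1+jy}=\frac{-cy+j(\gamma+y^2)}{\rho^2}.$$

Note that $\gamma\le|\kappa|\le1$. By (2),

$$\frac{d}{dt}(\kappa\xi)=-(1+jy)\kappa\xi+\kappa u(1+\kappa\xi).$$

Therefore

$$\dot\xi=-(1+jy)\xi+u+\mu u\xi,\qquad \mu=\kappa+c\kappa'/\kappa,\qquad |\mu|\le1+1/\gamma.\tag{4}$$

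It follows that $\frac d{dt}|\xi|\le-\frac12|\xi|+\varepsilon$. Since $|\xi(0)|\le2\rho_0/\gamma$, we get

$$|\xi(t)|\le\tfrac14e^{-(t-t_0)/2}+2\varepsilon,\qquad t_0=2\ln(8\rho_0/\gamma).\tag{5}$$

Put $t_1=t_0+2\ln(1/\varepsilon)$. Then $|\xi|\le\frac12$ for $t\ge t_0$, $|\xi|\le3\varepsilon$ for $t\ge t_1$, and $\int_{t_0}^{t_1}|\xi|\,dt\le C$.

For $t\ge t_0$ we have $z\ne0$, and a continuous branch $\psi=\arg z$ satisfies

$$|z|=\frac{|1+\kappa\xi|}{\rho},\qquad \dot\psi=\operatorname{Im}\frac{1+jy}{1+\kappa\xi},\qquad |u|\le C\varepsilon\rho^{-p}.\tag{6}$$

Moreover, $\frac d{dt}\varepsilon F(\psi)=u\dot\psi|z|^{-p}$. This remains true in sliding modes, because both sides vanish almost everywhere on the set of times at which $\psi$ is a jump point.

Expanding (6) in $\xi$ gives

$$\dot\psi|z|^{-p}=\rho^p\big[y-\alpha\xi_1+\beta y\xi_2+O(\rho|\xi|^2)\big],\qquad \alpha=\gamma-\frac{pcy^2}{\rho^2},\quad \beta=1+\frac{p(\gamma+y^2)}{\rho^2}.$$

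Let $\Phi(y)=\rho^{p+2}/(p+2)$, so that $\Phi'=y\rho^p$, and put $V_0=\Phi(y)/c+\varepsilon F(\psi)$. The leading terms cancel in the derivative:

$$\dot V_0=\rho^pu\big[-\alpha\xi_1+\beta y\xi_2+O(\rho|\xi|^2)\big].\tag{7}$$

The quantity $((p+2)cV_0)^{1/(p+2)}$ equals $\rho+O(\varepsilon)$, and by (7) its derivative is $O(\varepsilon|\xi|)$. On $[0,t_0]$ we use $|\dot y|\le\varepsilon$. Together these give

$$|\rho(t)-\rho_0|\le C\varepsilon\Big(\ln2\rho_0+\int_{t_0}^{\max(t,t_0)}|\xi|\,d\tau\Big),\qquad t\ge0.\tag{8}$$

### 2.2. Lower bound for the pull-in range

We remove the terms of (7) that are linear in $\xi$ by adding a quadratic form:

$$V=V_0+\rho^pq,\qquad q=\tfrac12\alpha\xi_1^2-\beta y\xi_1\xi_2+\tfrac12(\alpha+2\beta)\xi_2^2 .$$

By (4), up to an error $O(\rho|u||\xi|^2)$,

$$\begin{aligned}\dot q&=(\alpha\xi_1-\beta y\xi_2)(-\xi_1+y\xi_2+u)+\big((\alpha+2\beta)\xi_2-\beta y\xi_1\big)(-\xi_2-y\xi_1)\\&=u(\alpha\xi_1-\beta y\xi_2)-(\alpha-\beta y^2)\xi_1^2-(\alpha+2\beta+\beta y^2)\xi_2^2 .\end{aligned}$$

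The coefficients simplify:

$$a:=\alpha-\beta y^2=\gamma-(1+p)y^2,\qquad b:=2(\alpha+\beta)=2+2(1+p)\gamma .$$

Using (6) and (7), we obtain for $t\ge t_0$

$$\dot V=-\rho^pR(y,\xi)+O(\varepsilon\rho|\xi|^2),\qquad R(y,\xi)=a\xi_1^2+(b-a)\xi_2^2 .\tag{9}$$

The form $R$ contains neither $f$ nor $M$. It is positive definite exactly when $|y|<y_\infty$, where

$$y_\infty=\sqrt{\frac{\gamma}{1+p}} .$$

**Theorem 1.** *Let Assumptions 1–4 hold and $c\le c_0<1$. There are $\varepsilon_0,C>0$, depending only on $p$ and $c_0$, such that for $\varepsilon\le\varepsilon_0$ every solution with $|y_0|\le y_\infty-C\varepsilon$ acquires lock. Thus*

$$\Delta\omega_P\ge\omega_3\sqrt{\frac{1-\omega_C/\omega_3}{1+p}}-C\Delta\omega_L .$$

*Proof.* We have $b-a\ge2$. Hence, for a sufficiently large $C_1$, (9) gives $\dot V\le-\varepsilon|\xi|^2$ in the strip $|y|\le y_\infty-C_1\varepsilon$. For $t\ge t_1$ we also have $cV=\Phi(y)+O(\varepsilon)$ in this strip.

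By (8), $\Phi(y(t))\le\Phi(y_0)+O(\varepsilon)$ on $[0,t_1]$. By the monotonicity of $V$, this persists after $t_1$ for as long as the solution stays in the strip. Now $\Phi'\ge y_\infty/2$ on $[y_\infty/2,y_\infty]$. Therefore, if $C$ is large enough, the solution never reaches the boundary of the strip.

Consequently $V$ is bounded and $\int^\infty|\xi|^2dt<\infty$. Since $\xi$ is Lipschitz, $\xi\to0$.

Take $\theta_e$ modulo $2\pi$ and consider a point of the $\omega$-limit set. By the Arzelà–Ascoli theorem, suitable time shifts of the solution converge to a solution through this point with $\xi\equiv0$. Along the limit solution, (4) gives $u=0$ almost everywhere. Hence $y$ is constant, $\dot\psi=y$, and $\psi(t)\in Z$ for almost all $t$. As $Z$ is finite modulo $2\pi$, we get $y=0$, and the point is an equilibrium. The $\omega$-limit set is connected and the equilibria are isolated, so the solution converges. ∎

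### 2.3. Averaged equation of the pull-in process

For $|y|>y_\infty$ the form $R$ is indefinite, and its mean value over a beat has to be computed. The substitution $(z,\theta_e,y,f(\psi))\mapsto(\bar z,-\theta_e,-y,-f(-\psi))$ preserves (2), Assumption 4 and the numbers $|f_n|$. We may therefore take $y_0>0$.

Fix $\delta>0$ and suppose that $y_0\ge2\delta$. Let $t_\delta\le\infty$ be the first time at which $y=\delta$. Put $\eta=\varepsilon\|F\|_\infty\le2\varepsilon$.

**Steady response.** For constant $y\ge\delta/2$, the equation

$$yX_\psi+(1+jy)X=\varepsilon\rho^{-p}f(\psi)\tag{10}$$

has the periodic solution

$$X(\psi,y)=\varepsilon\rho^{-p}\sum_{n\neq0}\frac{f_ne^{jn\psi}}{1+j(n+1)y}=\frac{\varepsilon\rho^{-p}}y\Big[F(\psi)-\sum_{n\ne0}r_n\frac{f_n}{jn}e^{jn\psi}\Big],$$

where $r_n=(1+jy)/(1+j(n+1)y)$. Only $|n|\ge2$ occur, and for these $|r_n|+y|r_n'|\le C/|n|$. The Cauchy–Schwarz inequality and (10) give

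$$|X|+y|X_y|\le C\eta y^{-p-1},\qquad |X_\psi|\le C\varepsilon y^{-p-1}.\tag{11}$$

Put $\Pi_n=(1+j(n+1)y)(1+j(n-1)y)$. The Fourier coefficients of $\operatorname{Re}X$ and $\operatorname{Im}X$ are $\varepsilon\rho^{-p}f_n(1+jny)/\Pi_n$ and $-\varepsilon\rho^{-p}f_ny/\Pi_n$, respectively. By Parseval's identity, the mean over $\psi$ of

$$g(\psi,y)=\rho^pR(y,X(\psi,y))$$

equals $\varepsilon^2\rho^{-p}D(y)$, where

$$D(y)=\sum_{n\ne0}|f_n|^2D_n(y^2),\qquad D_n(w)=\frac{\big(\gamma-(1+p)w\big)\big(1+(n^2-1)w\big)+bw}{\big(1+(n^2-1)w\big)^2+4w}.\tag{12}$$

From (11) we also have

$$|g|+y|g_y|\le C\eta^2y^{-p},\qquad |D|+y|D'|\le C\|F\|_\infty^2 .\tag{13}$$

**Approach to the steady response.** By (8), $|y-y_0|\le C\varepsilon\ln2\rho_0\le y_0/4$ on $[0,t_1]$. Hence $t_1<t_\delta$.

On $[t_1,t_\delta)$ we have $\dot\psi=y(1+O(|\xi|))>0$, so the jumps of $f$ are crossed at isolated instants. Put $d=\xi-X(\psi,y)$. Equations (4) and (10) give

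$$\dot d+(1+jy)d=(u-\varepsilon\rho^{-p}f)+\mu u\xi-X_\psi(\dot\psi-y)+cuX_y .$$

By (6) and (11), the right-hand side is $O\big(\varepsilon y^{-p}(|d|+\eta y^{-p-1})\big)$. Thus

$$\frac d{dt}|d|\le-\tfrac34|d|+C\varepsilon\eta y^{-2p-1}.\tag{14}$$

In particular, $|\xi|\le C\eta+C\varepsilon e^{-(t-t_1)/2}$. Put

$$t_2=t_1+2\ln(\rho_0^{2p+1}/\eta).$$

Up to the time $\min(t_2,t_\delta)$, the integral in (8) is at most $C\ln2\rho_0$. It follows that $t_2<t_\delta$ and

$$|y(t)-y_0|\le C\varepsilon\ln2\rho_0\quad(0\le t\le t_2),\qquad t_2\le C\ln(2\rho_0/\eta).\tag{15}$$

Consider $h=|d|y^{2p+1}/(\varepsilon\eta)$. Since $\dot y/y=O(\varepsilon)$, (14) gives $\dot h\le-h/2+C$. Also $h(t_1)\le C\rho_0^{2p+1}/\eta$. Hence $h\le C$ from $t_2$ on, that is,

$$\xi=X(\psi,y)+O(\varepsilon\eta y^{-2p-1}),\qquad t_2\le t<t_\delta .\tag{16}$$

**Averaging.** Substituting (16) into (9) gives

$$\dot V=-g(\psi,y)+O(\varepsilon\eta^2y^{-2p}).$$

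Introduce

$$G(\psi,y)=\frac1y\int_0^\psi\big[g(\sigma,y)-\varepsilon^2\rho^{-p}D(y)\big]d\sigma .$$

This function is periodic in $\psi$, and by (13) it satisfies $|G|+|G_\psi|+y|G_y|\le C\eta^2y^{-p-1}$. Both $G_\psi(\dot\psi-y)$ and $G_y\dot y$ are therefore $O(\varepsilon\eta^2y^{-2p})$, and

$$\frac d{dt}(V+G)=-\varepsilon^2\rho^{-p}D(y)+O(\varepsilon\eta^2y^{-2p}).$$

Since $c(V+G)=\Phi(y)+O(\eta)$, the equation $\Phi(\bar y)=c(V+G)$ defines a positive variable $\bar y=y+O(\eta y^{-p-1})$. Using (13) to replace $y$ by $\bar y$, we arrive at

$$\dot{\bar y}=-\frac{c\varepsilon^2}{\bar y(1+\bar y^2)^p}\Big[D(\bar y)+O\big(\varepsilon\|F\|_\infty^2\,\bar y^{-p}\big)\Big],\qquad t_2\le t<t_\delta .\tag{17}$$

This relation holds on the whole interval, even if the interval is infinite and $y$ is unbounded.

### 2.4. Pull-in range $\Delta\omega_P$ and pull-in time $T_P$

It remains to find the sign of $D$. Suppose that

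$$\gamma(M^2+1-2p)\ge1-p.\tag{18}$$

This holds for every $c$ if $1\le p\le M^2$, and for $c\le4/5$ if $p=0$.

Write $N=n^2-1$, and let $P$ be the denominator of $D_n$. Differentiation gives

$$\begin{aligned}-P^2D_n'(w)={}&\big[\gamma(n^2+1-2p)+p-1\big]+2N(1+p+\gamma N)w\\&+N\big[\gamma N^2+(1+p+b)N+4(1+p)\big]w^2 .\end{aligned}$$

For $|n|\ge M$ the right-hand side is at least $\gamma N^3w^2$. Hence $D$ is strictly decreasing for $y>0$.

The numerator of $D_n$ is $a+(aN+b)w$. It is positive if $a\ge0$, and negative if $a\le-b/(M^2-1)$. So $D$ has exactly one positive zero $y_*$, and

$$\gamma<(1+p)y_*^2<\gamma+\frac{2+2(1+p)\gamma}{M^2-1}.\tag{19}$$

In particular, $y_*^2<7/3$. On a fixed compact subinterval of $w>0$, the bound on the derivative gives $-D_n'\ge C^{-1}n^{-2}$. Summing over $n$ and using monotonicity, we get

$$|D(y)|\ge C^{-1}\|F\|_2^2\min(1,|y-y_*|),\qquad y\ge\delta/2.\tag{20}$$

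Finally,

$$D(\infty)=-(1+p)S,\qquad S=\sum_{n\ne0}\frac{|f_n|^2}{n^2-1}.$$

**Theorem 2.** *Let Assumptions 1–4 and (18) hold, with $c\le c_0<1$ and $\|F\|_\infty\le\Lambda\|F\|_2$. There are $\varepsilon_0,C>0$, depending only on $p,c_0,\Lambda$, such that the following hold for $\varepsilon\le\varepsilon_0$.*

*(a) Every solution with $|y_0|\le y_*-C\varepsilon$ acquires lock.*

*(b) Every solution with $|y_0|\ge y_*+C\varepsilon$ satisfies $|y(t)|\to\infty$. If $p>0$, then*

$$|y(t)|\sim\big[2(1+p)^2Sc\,\varepsilon^2t\big]^{1/(2p+2)}\qquad(t\to\infty).$$

*In particular,*

$$|\Delta\omega_P-\omega_3y_*|\le C\Delta\omega_L.\tag{21}$$

*(c) Let $0<\delta\le y_1\le |y_0|-\delta$ and $|y_0|\le y_*-\delta$. Then, with $\varepsilon_0$ and the constants depending also on $\delta$, the first time at which $|y|=y_1$ is*

$$T_P=\frac{1+O(\varepsilon)}{c\varepsilon^2}\int_{y_1}^{|y_0|}\frac{y(1+y^2)^p}{D(y)}\,dy.\tag{22}$$

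*Proof.* As before, we take $y_0\ge0$. For (a) and (b) choose $\delta=\frac14\sqrt{(1-c_0)/(1+p)}\le y_\infty/4$. By (20), there is $C_2$ such that the error term in (17) is at most $|D(\bar y)|/2$ whenever $|\bar y-y_*|\ge C_2\varepsilon$.

(a) If $y_0\le2\delta$, Theorem 1 applies. Otherwise, for $C$ large enough, (15) gives $\bar y(t_2)\le y_*-C_2\varepsilon$. By (17), $\bar y$ then decreases at a rate bounded away from zero, so $t_\delta<\infty$. Theorem 1 applies to the solution restarted at $t_\delta$.

(b) For $C$ large enough, (15) gives $\bar y(t_2)\ge y_*+C_2\varepsilon$. Indeed, the logarithm in (15) is bounded if $y_0\le3$, and $\bar y(t_2)\ge2$ if $y_0>3$. By (17), $\bar y$ increases, $t_\delta=\infty$, and $\bar y\to\infty$. If $p>0$, then (17) also gives $\bar y^{2p+1}\dot{\bar y}\to(1+p)Sc\varepsilon^2$. Integration yields the stated law.

(c) By (15), $t_2<T_P\le t_\delta$. Between $t_2$ and $T_P$ the variable $\bar y$ decreases from $y_0+O(\varepsilon)$ to $y_1+O(\varepsilon)$. On this range $D$ is comparable to $\|F\|_2^2$, by (13) and (20). The relative error in (17) is therefore $O(\varepsilon)$, and separation of variables gives (22) for $T_P-t_2$. This quantity is at least $C^{-1}\eta^{-2}$, while $t_2\le C\ln(1/\eta)\le C\varepsilon\eta^{-2}$. ∎

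## 3. BPSK Costas loop

### 3.1. Pull-in range and pull-in time

For the $M$-th power detector, $p=M$ and $f=\sin M\psi$. The numerator of $D_M$ factors as $(\gamma-(M-1)w)(1+(M+1)^2w)$. Hence

$$D(y)=\frac12\,\frac{\gamma-(M-1)y^2}{1+(M-1)^2y^2},\qquad y_*=\sqrt{\frac{\gamma}{M-1}} .$$

The BPSK loop is the case $M=2$.

**Corollary 1.** *Under Assumptions 1–3, for $\omega_C/\omega_3\le c_0<1$ and sufficiently small $\Delta\omega_L/\omega_3$, the BPSK loop has*

$$\Delta\omega_P=\omega_3\sqrt{1-\omega_C/\omega_3}+O(\Delta\omega_L).$$

The leading term is the formula of [2]. Beyond the threshold the frequency error grows like $t^{1/6}$. The integrand in the pull-in time (22) is $2y(1+y^2)^3/(\gamma-y^2)$.

### 3.2. Remarks on the reversal of blocks

Let $H(y)=1/(1+jy)$ and $L(y)=1+c/(jy)$ be the normalized frequency responses of the arm filter and the loop filter. Formula (12) can be rewritten as

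$$D(y)=\sum_{n\ne0}|f_n|^2\Big(1-\frac pn\Big)\operatorname{Re}\Big[\frac{H((n+1)y)}{H(y)}L(ny)\Big].\tag{23}$$

To check this, note that the real part equals $(\gamma+(n+1)y^2)/(1+(n+1)^2y^2)$, and add the terms with indices $n$ and $-n$.

Formula (23) has a simple meaning. The $n$-th harmonic of the beat note modulates the oscillator and creates a sideband at frequency $(n+1)y$. The arm filters act on this sideband.

For BPSK only the term $n=-2$ survives. Its sideband lies at $-y$, and $H(-y)/H(y)=e^{-2j\arg H(y)}$. This is the doubled phase lag used in (1). For QPSK with limiters the sidebands lie at $-3y,\,5y,\,-7y,\dots$, and their effect is not a quadrupled phase lag.

## 4. QPSK Costas loop

For the detector (3) and a nonzero multiple $n$ of $M$, direct integration gives

$$|f_n|=\frac M\pi\,\frac{|n|}{n^2-1}.\tag{24}$$

Hence $\|F\|_2\ge1/(\pi M)$, and Theorem 2 applies with $p=1$ and $\Lambda=\pi^2$ for every $M$. The number $w=y_*^2$ is the unique positive root of

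$$\sum_{n=M,2M,\dots}\frac{n^2}{(n^2-1)^2}\cdot\frac{\gamma\big(1+(n^2+3)w\big)-2(n^2-1)w^2}{\big(1+(n^2-1)w\big)^2+4w}=0.\tag{25}$$

For $M=4$, the value obtained in [2] from (1) is $\omega_3y_B$, where

$$y_B^2=\frac{5+\gamma-\sqrt{(5+\gamma)^2-4\gamma}}2=\frac{2\gamma}{5+\gamma+\sqrt{(5+\gamma)^2-4\gamma}}<\frac\gamma5 .$$

**Corollary 2.** *Under Assumptions 1–3, for $\omega_C/\omega_3\le c_0<1$ and sufficiently small $\Delta\omega_L/\omega_3$, the QPSK loop has $\Delta\omega_P=\omega_3y_*+O(\Delta\omega_L)$, with $y_*$ given by (25) for $M=4$. Moreover,*

$$y_*>\sqrt{2\gamma/3}>1.8\,y_B .$$

*Proof.* The last inequality follows from $y_B^2<\gamma/5$. It remains to show that the sum (25) is positive at $w=2\gamma/3\in(0,2/3)$. At this point the sum equals $\frac w2\sum E_n$, where

$$E_n=\frac{n^2}{(n^2-1)^2}\cdot\frac{3-(n^2-13)w}{\big(1+(n^2-1)w\big)^2+4w},\qquad E_4=\frac{16}{75}\cdot\frac{1-w}{1+34w+225w^2}.$$

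Let $w\le1/10$. Then $E_4>0.028$. Since $v/(1+v)^2\le1/4$ for $v\ge0$,

$$\sum_{n=8,12,\dots}E_n\ge-\frac14\Big(\frac{64}{63}\Big)^2\,\frac{\pi^2/6-1}{16}>-0.011 .$$

Let $1/10\le w\le2/3$. By convexity, $1/w+34+225w\le185.5$, so $wE_4>3.8\cdot10^{-4}$. On the other hand,

$$w\sum_{n=8,12,\dots}E_n\ge-\sum_{n=8,12,\dots}\frac{n^2(n^2-13)}{(n^2-1)^4}\ge-\frac{\pi^4/90-1}{256}>-3.3\cdot10^{-4}.$$

In both cases the sum is positive. ∎

## 5. $M$-PSK Costas loop

### 5.1. Pull-in range and pull-in time

Keep $\omega_3$ fixed, together with the natural frequency $\omega_n$ and the damping factor $\zeta$ of [2]. For the detector (3),

$$\omega_C=\frac{\omega_n}{2\zeta},\qquad \varepsilon=\frac{2\zeta\omega_n}{\omega_3}\sin\frac\pi M .$$

Thus $\varepsilon\to0$ as $M\to\infty$, whatever the loop gain. The constants of Theorem 2 do not depend on $M$, and (19) gives $\gamma<2y_*^2<\gamma+6/(M^2-1)$. Together with (21), this answers the question of Section 1.

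**Corollary 3.** *Under Assumptions 1–3, fix any $\zeta,\omega_n,\omega_3>0$ with $\omega_C<\omega_3$. Then the $M$-PSK Costas loop with limiters has*

$$\Delta\omega_P=\omega_3\sqrt{\frac{1-\omega_C/\omega_3}{2}}+O(1/M)\qquad(M\to\infty).$$

In particular, the leading term in Theorem 1 cannot be improved for $p=1$.

A high modulation order does slow the acquisition. Both $\varepsilon$ and $\|F\|_2$ are of order $1/M$. By (22), the time needed to pass between two fixed offsets in $(0,\omega_3y_\infty)$ is therefore of order $M^4$.

### 5.2. Numerical example

The designs in [2] have $\omega_3/2\pi=200$ kHz and $c=0.2$. Table 1 compares rule (1) with the leading term of (21).

| Phase detector | $p$ | $M$ | Rule (1), kHz | $\omega_3y_*/2\pi$, kHz |
|---|---|---|---|---|
| BPSK, multiplier | 2 | 2 | 179 | 179 |
| QPSK, limiters | 1 | 4 | 75 | 148 |
| QPSK, fourth power | 4 | 4 | 75 | 103 |
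| 8-PSK, limiters | 1 | 8 | 36 | 132 |
| $M$-PSK, limiters | 1 | $\to\infty$ | 0 | 126 |

*Table 1. Pull-in frequencies for $c=0.2$. For the first two values of rule (1), [2] quotes 173 and 73 kHz.*

The constants $\varepsilon_0$ and $C$ have not been evaluated. The last column therefore gives limiting values, which are not certified at the gains $\varepsilon=0.1$ and $\varepsilon\approx0.14$ used in [2].

### 5.3. Remarks on simulation

The simulations in [2] gave 133 kHz for BPSK and 62 kHz for QPSK. They concern a sampled loop with random data and double-frequency terms, so Assumptions 1–3 do not hold for them.

The following calculation is formal and is not part of the results above. An additional loop delay $\tau$ multiplies $L(ny)$ in (23) by $e^{-jny\tau}$. A delay of half the sampling period of [2] moves the first zero to about 131 kHz for BPSK and about 74 kHz for QPSK. This suggests that the QPSK range is much more sensitive to parasitic delay than the BPSK range, and that Assumption 3 is essential for large $M$.

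## 6. Appendix

### 6.1. Pull-in range of the delay model

On the way to (1), the arm filters are replaced in [2] by a phase shift evaluated at the instantaneous frequency $\omega=\dot\theta_e$. For BPSK this gives the implicit system

$$\omega=y-u,\qquad \dot y=-cu,\qquad u=\varepsilon\sin2\psi,\qquad \psi=\theta_e-\arctan\omega .$$

For $\varepsilon<1/2$ it determines $\omega$ as a smooth function of $(\theta_e,y)$. Put

$$W=\frac{y^2}{2c}+\varepsilon\sin^2\psi-\int_\omega^y\frac{y-\sigma}{1+\sigma^2}\,d\sigma .$$

The terms containing $\dot\omega$ cancel in the derivative, and

$$\dot W=-u^2+cu(\arctan y-\arctan\omega)\le-\gamma u^2 .$$

The integral in $W$ lies between $0$ and $\varepsilon^2/2$, so $y$ is bounded. On an invariant set with $u\equiv0$, both $y$ and $\psi$ are constant and $\dot\psi=y$. Hence $y=0$ there. By LaSalle's principle, every solution tends to one of the isolated equilibria.

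For $\varepsilon<1/2$ and $c<1$, the delay model thus has an infinite pull-in range. The finite BPSK value of [2] is asymptotically correct for system (2), by Corollary 1, but it is not a property of the delay model.
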